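# The Dimension of Asymptotic Centers and the Cost of the Lipschitz Constant for Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to find a point with $\|x-Tx\|\le\varepsilon$ for an $L$-Lipschitz quasi-nonexpansive self-mapping $T$, in the worst case over closed convex domains of diameter at most one in a real Banach space $X$. The answer is governed by the asymptotic centers in the ultrapower of $X$, taken for sequences along which distances converge. If one such center is noncompact, no finite number suffices for any $L>1$ once $\varepsilon$ is small. Otherwise the number is polynomially bounded in $L$ for each $\varepsilon$. If the largest dimension $d$ of a center is finite, then for small fixed $\varepsilon$ and $L\to\infty$ the exact order is $1$ for $d=0$, $\log L$ for $d=1$, and $L^{d-1}$ for $d\ge2$. The upper bounds are deterministic, and the lower bounds allow randomization. Every case occurs for a strictly convex norm on $\ell_2$ arbitrarily close to the usual one.

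## 1. Introduction

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. Write $F(T)$ for the fixed point set of $T:C\to C$. We call $T$

1. *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ on $C$, and *nonexpansive* if this holds with $L=1$;
2. *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ whenever $x\in C$ and $p\in F(T)$.

An *$\varepsilon$-fixed point* is a point with $\|x-Tx\|\le\varepsilon$.

Suppose that $\operatorname{diam}C\le1$. For nonexpansive $T$, the iteration proposed by Halpern [1] in 1967 finds an $\varepsilon$-fixed point with $O(1/\varepsilon)$ evaluations in every norm; see [2]. For $L>1$, a finite bound persists when $\varepsilon>1-1/L$, by Goebel's approximation of $T$ by contractions [3]; see [4] for efficient methods. General Lipschitz mappings need not have approximate fixed points [5].

In 2009, Cholamjiak and Suantai [6] considered mappings that are both Lipschitz and quasi-nonexpansive. They used the $W$-mapping of Atsushiba and Takahashi [7], given by $U_0=I$, $U_i=\beta_iT_iU_{i-1}+(1-\beta_i)I$ and $W=U_N$, to merge a finite family into one mapping of the same class.

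**Theorem 1.1** (see [6, Lemma 2.6]). *Suppose that $X$ is strictly convex and that the Lipschitz quasi-nonexpansive mappings $T_1,\dots,T_N:C\to C$ share a fixed point. For positive weights $\beta_i$ with sum one, $W$ is Lipschitz and quasi-nonexpansive, and $F(W)=\bigcap_iF(T_i)$.*

Their convergence theorem, based on the shrinking projection method [8], is confined to Hilbert spaces. There the size of $L$ is irrelevant. For one mapping, with no relaxation, trivial remaining data and a starting point in $C$, inequalities (3.5) and (3.7) of [6] give $\sum_n\|x_n-Tx_n\|^2\le4$. Thus $\lceil4/\varepsilon^2\rceil$ evaluations suffice. Bauschke, Chen and Wang [9] showed that even convergence of such a method needs only a closedness assumption. We ask how much of this survives in the spaces covered by Theorem 1.1.

A *method with $n$ evaluations* on $C$ selects $x_1,\dots,x_n\in C$, each as an arbitrary function of the values of $T$ already received. It *succeeds* if some $x_l$ is an $\varepsilon$-fixed point. Let $Q_X(L,\varepsilon)$ be the least $n$ such that every $C\subset X$ of diameter at most one admits a method that succeeds for all $L$-Lipschitz quasi-nonexpansive $T:C\to C$. If there is no such $n$, its value is $\infty$. Define $R_X(L,\varepsilon)\le Q_X(L,\varepsilon)$ in the same way for randomized methods that succeed with probability at least $2/3$ for each $T$. Put

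$$g_0(L)=1,\qquad g_1(L)=\log L,\qquad g_k(L)=L^{k-1}\quad(k\ge2).$$

After the work of Hirsch, Papadimitriou and Vavasis [10], the corresponding problem for arbitrary Lipschitz mappings of a cube was settled as follows.

**Theorem 1.2** (see [11, 12]). *For each $k\ge1$ there is $\varepsilon_k>0$ with the following property. For fixed $0<\varepsilon\le\varepsilon_k$, the number of evaluations needed to find an $\varepsilon$-fixed point of an $L$-Lipschitz self-mapping of $([0,1]^k,\|\cdot\|_\infty)$ has exact order $g_k(L)$ as $L\to\infty$, both for deterministic and for randomized methods.*

For $k\ge2$ this is the bound $\Theta((L/\varepsilon)^{k-1})$ of Chen and Deng [11] and Chen and Teng [12]. For $k=1$, bisection gives the upper bound. For the lower bound, let the function drop from $1$ to $0$ on an unknown subinterval of $[1/3,2/3]$ of length $1/L$. A method must hit this subinterval, and each miss yields one bit.

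Recent bounds for contractive and nonexpansive mappings in $\ell_p$ norms [13–15] are expressed through the dimension of the domain. Motivated by [6], we show that for Lipschitz quasi-nonexpansive mappings the dependence on $L$ is decided instead by the dimension of asymptotic centers. We characterize the spaces in which $Q_X$ is always finite, determine its growth in $L$ when that dimension is bounded, and realize every case by strictly convex norms. To our knowledge these results are new. They concern bounds uniform over domains and do not rule out convergence without a rate.

## 2. Preliminaries and Lemmas

Closed balls are written $\mathbb B(c,r)$. A set is *$\beta$-separated* if its mutual distances are at least $\beta$. A normed space is *finitely representable* in $X$ if its finite-dimensional subspaces embed linearly in $X$ with distortion arbitrarily close to one. This is true of the ultrapower $\widetilde X$ of $X$ along a fixed free ultrafilter on $\mathbb N$.

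Let $\Omega\subset\widetilde X$ be bounded, closed and convex, and let $\{q_j\}\subset\Omega$ be such that $\tau(x)=\lim_j\|x-q_j\|$ exists for every $x\in\Omega$. By an *asymptotic center* we always mean the set of minimizers on $\Omega$ of such a function $\tau$. It is closed and convex, and its *radius* is $\inf_\Omega\tau$. Define

$$d(X)=\sup\{\dim A: A\text{ is a nonempty asymptotic center in }\widetilde X\}.$$

Asymptotic centers originate with Edelstein [16]. Their compactness was used to obtain fixed points by Kirk and Massa [17].

**Lemma 2.1** (see [18]). *Suppose that for some $\theta>0$ and every $k$ there are $y_1,\dots,y_k\in X$ with $\|y_i\|\ge\theta$ and $\|\sum_i\pm y_i\|\le1$ for all signs. Then $\ell_\infty$, and hence every normed space, is finitely representable in $X$.*

Call $c_0,c_1,\dots$ *$\eta$-independent* if each $c_i$, $i\ge1$, has distance at least $\eta$ from the affine hull of its predecessors. The next proof follows the classical construction of diametral sequences [19].

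**Lemma 2.2.** *Suppose that all asymptotic centers in $\widetilde X$ are compact, and let $\eta>0$. There are integers $k,M$ and $\delta>0$, with $k=d(X)$ if $d(X)<\infty$, such that the following holds. If $\operatorname{diam}C\le1$, $0\le r\le1$, and $c_0,\dots,c_{k+1}\in C$ are $\eta$-independent, then $C\cap\bigcap_i\mathbb B(c_i,r)$ is covered by $M$ balls of radius $r-\delta$ centered in $C$.*

*Proof.* Suppose not. For $s\in\mathbb N$, put $k_s=d(X)$ if this is finite and $k_s=s$ otherwise. Choose $M_s$ so that the convex hull of any set of at most $k_s+s+2$ points, of diameter at most one, contains a $1/s$-net with at most $M_s$ points.

Take a counterexample $C^s,r_s,c_i^s$ for $(k_s,M_s,1/s)$, translated so that $c_0^s=0$. Using these nets as centers, select successively $q_1^s,\dots,q_s^s\in C^s$ with

$$\|q_j^s-c_i^s\|\le r_s,\qquad \operatorname{dist}\big(q_j^s,\operatorname{conv}(\{c_i^s\}_i\cup\{q_l^s\}_{l<j})\big)\ge r_s-2/s.$$

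Let $c_i,q_j\in\widetilde X$ and $r$ be the limits along the ultrafilter, and let $\Omega$ be the closed convex hull of these points. Then $\|q_j-c_i\|\le r$, and $\liminf_j\|q_j-x\|\ge r$ on $\Omega$. As $\Omega$ is separable, all these distances converge along a subsequence. The resulting center contains the $\eta$-independent points $c_i$. There are either $d(X)+2$ or infinitely many of them, a contradiction. □

For the lower bounds we use spreading norms in the sense of Brunel and Sucheston [20]. Consider a normed space that is an algebraic direct sum $E=Y\oplus\operatorname{span}\{p_j:j\in\mathbb Z\}$, where the $p_j$ are linearly independent, with coefficient functionals $\pi_j$. Given a closed interval $\mathcal I\ni1$, put

$$K=\Big\{x\in E:\sum_j\pi_j(x)\in\mathcal I\Big\},\qquad K_B=\{x\in K:\pi_j(x)=0\text{ for }j\in B\}.$$

The set $K$ is convex, contains each $p_j$, and is invariant under adding multiples of $p_i-p_l$. We call $(E,K)$ a *model* if $E$ is finitely representable in $X$ and

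- (M1) $\|p_j\|\le2$, and an increasing relabeling of the indices occurring in a vector preserves its norm;
- (M2) $\operatorname{dist}(p_0,K_{\{0\}})=1$;
- (M3) for each $\theta>0$ there is $\nu(\theta)<\infty$ such that every $x\in E$ has at most $\nu(\theta)$ indices with $|\pi_j(x)|>\theta\|x\|$.

A *$(B,\sigma)$-center* is a point $z\in K$ with $\|z-p_j\|\le1+\sigma$ for all $j\in B$. By (M1) and (M2), one exists whenever $B$ is finite and $\sigma>0$. The model is *wide* if there is $\beta>0$ such that, for all such $B$ and $\sigma$, there are arbitrarily large finite $\beta$-separated sets of $(B,\sigma)$-centers.

**Lemma 2.3.** *Let $A$ be an asymptotic center in $\widetilde X$ with more than one point. Either there is a wide model, or there is a model in which $K$ contains a rescaled affinely isometric copy of $A$ whose points have distance one from every $p_j$.*

*Proof.* The radius of $A$ is positive. Translate and rescale so that it is one and $0\in A$. Let $Y=\operatorname{span}A$. For $j_1<\dots<j_k$, define a seminorm by iterated limits along a free ultrafilter:

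$$\Big\|y+\sum_it_ip_{j_i}\Big\|=\lim_{n_1}\cdots\lim_{n_k}\Big\|y+\sum_it_iq_{n_i}\Big\|.$$

Then (M1) holds, $\|p_j-c\|=1$ for $c\in A$, and

$$\|p_0-x\|\ge1\quad\text{for }x\in\operatorname{conv}(A\cup\{p_j:j<0\}).\tag{2.1}$$

In particular $\|p_j-p_{j+1}\|\ge1$. Relabel a vector $x$ so that only even indices occur. Moving any set of its coefficients one place to the right preserves its seminorm. Subtracting two such copies gives

$$|\pi_j(x)|\le2\|x\|,\qquad \Big\|\sum_{j\in S}\pm\pi_j(x)(p_j-p_{j+1})\Big\|\le2\|x\|\tag{2.2}$$

for every $S$ and all signs. By the first inequality the seminorm is a norm. Its defining limits are uniform on compact sets of coefficients, so $E$ is finitely representable in $\widetilde X$, and hence in $X$.

If (M3) fails, then (2.2) and Lemma 2.1 make every normed space finitely representable in $X$. We then obtain a wide model inside $\ell_2\oplus_\infty\ell_2(\mathbb Z)$ by taking $Y$ to be the first summand, $p_j$ the unit vectors of the second, and $\mathcal I=\mathbb R$. So assume (M3).

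By separation there is a functional $f$ with $\|f\|\le1$ and $f(p_0-x)\ge1$ for all $x$ in (2.1). Thus $f(p_0)=1$, $f|_Y=0$, and $f(p_j)\le0$ for $j<0$. Let $a\le0$ and $b$ be cluster values of $f(p_j)$ as $j\to-\infty$ and $j\to+\infty$, respectively. By (M1), the functional defined by

$$f_0|_Y=0,\qquad f_0(p_0)=1,\qquad f_0(p_j)=a\ \ (j<0),\qquad f_0(p_j)=b\ \ (j>0)$$

has norm at most one, as do its shifts.

If $a=b$, take $\mathcal I=[0,\infty)$. Then $f_0(p_0-x)\ge1$ on $K_{\{0\}}$, and $A\subset K_{\{0\}}$. This gives (M2) and the second alternative.

If $a\ne b$, discard $Y$ and take $\mathcal I=\{1\}$. By (2.2), $\operatorname{dist}(p_0,K_{\{0\}})\in[1/2,2]$. Dividing the norm by this number gives a model.

To see that it is wide, choose $y\in K_{\{0\}}$ with $\|p_0-y\|\le1+\sigma$, and split $y=y^-+y^+$ according to the sign of the indices. One part, say $y^-$, has coefficient sum at least $1/2$; the other case is symmetric. Shift $y^+$ to the right of $B$, and shift $y^-$ into any one of many disjoint, nonadjacent intervals to the left of $B$. All resulting vectors are $(B,\sigma)$-centers. A shift of $f_0$ placed between two of these intervals shows that they are $|a-b|/4$-separated. □

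The next lemma is the main tool. It hides a point $p$ so that, after a small correction, every point of a half-sized copy of the set of centers is closer to $p$ than the point being evaluated. Revealing random data one level at a time is a standard device in oracle lower bounds; compare [21].

**Lemma 2.4.** *Let $(E,K)$ be a model, $K^*=K\cap\mathbb B(0,5)$, $n\in\mathbb N$ and $0<\eta<1$. There exist a finite set $B_0$, numbers $\sigma,\kappa\in(0,1)$, a $(B_0,\sigma)$-center $x^*$, and a random pair $(w,p)$ taking finitely many values, such that:*

(a) *with $E_0=\operatorname{span}(\{x^*\}\cup\{p_j:j\in B_0\})$, we have $p\in K^*\cap E_0$, and $w:K^*\to E_0$ is $1$-Lipschitz with $\|w(x)\|\le\eta$;*

(b) *$\frac12(x^*+z)+w(x)\in K^*$ for every $x\in K^*$ and every $(B_0,\sigma)$-center $z$;*

(c) *if a deterministic procedure evaluates $w$ adaptively at $x_1,\dots,x_n\in K^*$, then with probability at least $1-\eta$,*

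$$\big\|\tfrac12(x^*+z)+w(x_l)-p\big\|\le\kappa\|x_l-p\|\tag{2.3}$$

*for all $l$ and all $(B_0,\sigma)$-centers $z$.*

*Proof.* A *block* is an interval $B=\{a,\dots,b\}$ of at least nine integers. Its *interior* is obtained by deleting its first four and last four elements. Put

$$h_B=(p_a-p_{a+1})-(p_{a+2}-p_{a+3})+(p_{b-3}-p_{b-2})-(p_{b-1}-p_b),$$

so that $\|h_B\|\le16$. For $j$ in the interior, let

$$\psi(\rho)=\operatorname{dist}(p_j+\rho h_B,K_B)-1.$$

By (M1), this does not depend on $B$ or $j$. By (M2), it is nonnegative.

*Random blocks.* Let $b_n=9$, $b_{k-1}=8+m_kb_k$ and $B_0=\{1,\dots,b_0\}$. Split the interior of $B_{k-1}$ into $m_k$ blocks of length $b_k$, and let $B_k$ be one of them, chosen uniformly. Let $j^*$ be the middle element of $B_n$. For $x\in K^*$, put $D_k(x)=\operatorname{dist}(x,K_{B_k})$. Since $p_0\in K_{B_k}$, we have $D_k(x)\le7$.

Below we specify numbers $e_k>0$, which may depend on $b_k$ but not on $b_0,\dots,b_{k-1}$. Working downward from $k=n$, choose positive integers $m_k\ge n^2\nu(e_k/(4b_k))/\eta$.

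Subtracting $\sum_{j\in B_k}\pi_j(x)(p_j-p_0)$ from $x$ shows that $D_k(x)\le4\sum_{j\in B_k}|\pi_j(x)|$. Next apply (M3) to $x-y$, with $y\in K_{B_{k-1}}$ almost nearest to $x$. It follows that at most $\nu(\theta)$ indices $j\in B_{k-1}$ satisfy $|\pi_j(x)|>\theta D_{k-1}(x)$. Hence, for fixed $x$ and $B_{k-1}$, the inequality $D_k(x)\le e_kD_{k-1}(x)$ fails with probability at most $\eta/n^2$.

Our mapping $w$ will be a sum of $n$ terms whose $l$th partial sum $w_l$ depends only on $B_0,\dots,B_l$. Run the procedure with its $l$th evaluation answered by $w_l$. Then $x_l$ depends only on $B_0,\dots,B_{l-1}$. So, with probability at least $1-\eta$,

$$D_k(x_l)\le e_kD_{k-1}(x_l)\qquad(1\le l\le k\le n).\tag{2.4}$$

For (c) it suffices to derive both $w(x_l)=w_l(x_l)$ and (2.3) from (2.4), because this run is then the true run. For (b), note that $(B_0,\sigma)$-centers have norm at most four, so only membership in $K$ needs checking.

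*Case 1: $\psi(\rho)>0$ for every $\rho>0$.* Define

$$\rho_1=\frac{\eta}{16n},\qquad \sigma_k=\min\{\psi(\rho_k),\rho_k\},\qquad \rho_{k+1}=\frac{\sigma_k}{128n}.$$

Take $e_k=\sigma_n/56$, $\sigma=\sigma_n/8$ and any $(B_0,\sigma)$-center $x^*$. With $h_k=\rho_kh_{B_k}$ and $\chi(t)=\min\{1,(t-1)_+\}$, set

$$p=p_{j^*}+\sum_{k=1}^nh_k,\qquad w(x)=h_1+\sum_{k=1}^{n-1}\chi\Big(\frac{8D_k(x)}{\sigma_k}\Big)h_{k+1}.$$

Each term of $w$ is $1/n$-Lipschitz, has norm at most $\eta/n$, and has coefficient sum zero. This proves (a) and (b). Also $\sum_{i>k}\|h_i\|\le\sigma_k/8$.

Under (2.4), $D_k(x_l)\le\sigma_k/8$ for $k\ge l$, so $w(x_l)=w_l(x_l)$. Let $k\ge1$ be the first index with $D_k(x_l)\le\sigma_k/4$. Then $h_1,\dots,h_k$ have coefficient one in $w(x_l)$. The left side of (2.3) is therefore at most $1+\sigma+\sigma_k/8\le1+\sigma_k/4$.

The vectors $h_1,\dots,h_{k-1}$ are supported outside $B_k$, so translation by them preserves $K_{B_k}$. Consequently,

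$$\|x_l-p\|\ge1+\psi(\rho_k)-D_k(x_l)-\sigma_k/8\ge1+\sigma_k/2.$$

Thus (2.3) holds with $\kappa=\max_k(1+\sigma_k/4)/(1+\sigma_k/2)$.

*Case 2: $\psi(\rho)=0$ for some $\rho>0$.* Put

$$\lambda=\frac{\eta\min\{\rho,1\}}{28n},\qquad \lambda_k=\frac\lambda{b_k},\qquad e_k=\frac{\lambda_k}2,\qquad \sigma=\lambda_1.$$

Choose $x^*\in K_{B_0}$ with $\|p_j+\rho h_{B_0}-x^*\|\le1+\sigma$ for interior $j$.

A term $t(p_i-p_{i+1})$ whose indices occur nowhere else in a vector can be deleted without increasing the norm. Indeed, relabel to make room for $s$ consecutive shifts of this term, and average. The term becomes $t(p_i-p_{i+s})/s$, which tends to zero. Deleting three or all four differences in $h_{B_0}$ and using (M1), we obtain

$$\|p_j-x^*\|\le1+\sigma,\qquad \|p_j-x^*\pm\rho(p_i-p_{i'})\|\le1+\sigma\tag{2.5}$$

for $j\in B_0$ and $i,i'\in B_0$ strictly on the same side of $j$.

Let $J_k$ be the set of possible values of $j^*$ given $B_k$. These are midpoints of disjoint blocks of length nine. Define

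$$u_k=p_{\min B_k}-x^*+\sum_{i\in J_k}(p_i-p_{i-1}),\qquad p=p_{j^*}.$$

Then $u_k=p-x^*+v_k$, where

$$v_k=(p_{\min B_k}-p_{j^*-1})+\sum_{i\in J_k\setminus\{j^*\}}(p_i-p_{i-1}).$$

This is a sum of at most $b_k/9$ differences, each lying on one side of $j^*$. In particular $\|u_k\|\le2+4b_k/9\le b_k$. Set

$$\alpha_1=7\lambda_1,\qquad \alpha_{k+1}(x)=\big(\lambda_{k+1}D_k(x)-\lambda_kD_{k-1}(x)\big)_+,\qquad w(x)=\sum_{k=1}^n\alpha_k(x)u_k.$$

Each $\alpha_k$ is bounded by $7\lambda_k$ and is $2\lambda_k$-Lipschitz, which proves (a). Moreover, $\alpha=\sum_k\alpha_k\le1/4$ and

$$\tfrac12(x^*+z)+w=\tfrac12z+(\tfrac12-\alpha)x^*+\alpha p+\sum_k\alpha_kv_k.$$

This proves (b). Since $\sum_k\alpha_kb_k\le\rho/4\le(\frac12-\alpha)\rho$, convexity and (2.5) give

$$\big\|p-\tfrac12(x^*+z)-w\big\|\le\tfrac12\|p-z\|+\Big\|(\tfrac12-\alpha)(p-x^*)-\sum_k\alpha_kv_k\Big\|\le(1-\alpha)(1+\sigma).\tag{2.6}$$

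Under (2.4), $\alpha_{k+1}(x_l)=0$ for $k\ge l$, so $w(x_l)=w_l(x_l)$. Telescoping gives $\alpha(x_l)\ge\lambda_lD_{l-1}(x_l)\ge2D_l(x_l)$. By (M2),

$$\|x_l-p\|\ge1-D_l(x_l)\ge1-\alpha(x_l)/2.$$

Finally, $1-\alpha\le(1-\alpha/2)^2$ and $\alpha/2\ge\lambda_1$. Hence (2.6) yields (2.3) with $\kappa=1-\lambda_1^2$. □

The last lemma adapts the path constructions of [5, 10].

**Lemma 2.5.** *For each $\beta\in(0,1]$ there are $\Lambda,\varepsilon_*>0$ with the following property. Given $n$, there is $m$ such that, if a convex set $Z$ of diameter at most one in a normed space $E$ contains $m$ points that are $\beta$-separated, then there is a random $\Lambda$-Lipschitz mapping $H:E\to Z$ for which every deterministic procedure with $n$ evaluations hits an $\varepsilon_*$-fixed point with probability at most $1/4$.*

*Proof.* Assume $0\in Z$, and put $b=\beta/4$, $s=48n^2$ and $S=6ns$. If $m>(1+8/\beta)^S$, a volume comparison shows that no subspace of dimension at most $S$ comes within $b$ of all $m$ points. We may therefore select $S$ points of $Z$, each at distance at least $b$ from the span of its predecessors.

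Put $c=(b/2)^4/2$. Removing the last term repeatedly shows that a linear combination of at most four selected points has norm at least $2c$ times its largest absolute coefficient.

Split the selected points into $6n$ groups of size $s$. Let $v_0=0$, and draw $v_i$ uniformly and independently from the $i$th group. Let $\Gamma:[0,6n]\to Z$ be the polygonal path with $\Gamma(i)=v_i$, extended constantly outside this interval. It is $1$-Lipschitz, and

$$\|\Gamma(t)-\mu\Gamma(t')\|\ge c\qquad(0\le t'\le t-2,\ t\le6n,\ \mu\in\mathbb R).\tag{2.7}$$

Let $\rho=c/8$, and let $\Delta(x)$ be the distance from $x$ to the path. For $\Delta(x)\le\rho$, let $\phi(x)$ be the mean of $t\in[0,6n]$ with weight $\omega_x(t)=(2\rho-\|x-\Gamma(t)\|)_+$, and put

$$H(x)=\min\{1,2-2\Delta(x)/\rho\}\;\Gamma\big(\phi(x)+\max\{5-18\Delta(x)/\rho,-4\}\big).$$

Put $H(x)=0$ when $\Delta(x)\ge\rho$.

Suppose that $\Delta(x),\Delta(y),\|x-y\|\le\rho$, and let $t_x\in[0,6n]$ be the parameter of a point of the path nearest to $x$. By (2.7), $\omega_x$ and $\omega_y$ are supported in $[t_x-2,t_x+2]$. Each has integral at least $\rho^2/2$, and $|\omega_x-\omega_y|\le\|x-y\|$. Hence

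$$|\phi(x)-t_x|\le2,\qquad |\phi(x)-\phi(y)|\le32\rho^{-2}\|x-y\|.$$

If $\Delta(y)>\rho$, then $\|Hx-Hy\|\le2\|x-y\|/\rho$. The same bound holds if $\|x-y\|>\rho$. Thus $\Lambda=32\rho^{-2}+20\rho^{-1}$ is a Lipschitz constant for $H$.

Answer the $l$th evaluation by the same formulas for the path truncated at $6l$. Then $x_l$ is independent of the vertices $v_i$ with $i>6(l-1)$. Two possible segments $[v_i,v_{i+1}]$ without a common endpoint are at least $c>4\rho$ apart. So, for such $i$, the random segment comes within $2\rho$ of $x_l$ with probability at most $2/s$.

With probability at least $3/4$ this happens for no $l$ and no $i>6(l-1)$. In that event $\omega_{x_l}$ is supported in $[0,6l-5]$, and the answers agree with $H$. For $x=x_l$ there are then three possibilities.

- If $\Delta(x)<\rho/18$, then $Hx=\Gamma(t)$ with $t_x+2\le t\le6n$. By (2.7), $\|Hx-x\|\ge c-\rho$.
- If $\rho/2<\Delta(x)<\rho$ and $\phi(x)>4$, then $Hx=\mu\Gamma(t')$ with $0\le t'\le t_x-2$. Again $\|Hx-x\|\ge c-\rho$.
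- Otherwise $Hx$ lies on the path, and $\|Hx-x\|\ge\Delta(x)\ge\rho/18$.

The lemma follows with $\varepsilon_*=\rho/20$. □

## 3. Complexity Theorems

We now combine these lemmas to obtain matching upper and lower bounds.

**Theorem 3.1.** *Let $X$ be a real Banach space.*

(i) *If $\widetilde X$ has a noncompact asymptotic center, there is $c>0$ such that $R_X(L,\varepsilon)=\infty$ whenever $L>1$ and $0<\varepsilon\le c\min\{L-1,1\}$.*

(ii) *If all asymptotic centers in $\widetilde X$ are compact, then for every $\varepsilon>0$ there are an integer $k$ and a constant $c$ with $Q_X(L,\varepsilon)\le c\,g_k(L)$ for all $L\ge2$. If $d(X)<\infty$, one may take $k=d(X)$.*

(iii) *For every integer $1\le k\le d(X)$ there are $c,\varepsilon_0,L_0>0$ with $R_X(L,\varepsilon)\ge c\,g_k(L)$ for $0<\varepsilon\le\varepsilon_0$ and $L\ge L_0$.*

*In particular, if $d(X)<\infty$ and $\varepsilon$ is fixed and sufficiently small, both $Q_X(L,\varepsilon)$ and $R_X(L,\varepsilon)$ have exact order $g_{d(X)}(L)$ as $L\to\infty$.*

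*Proof.* The argument has five steps. In the first two, assume the hypothesis of (ii), let $0<\varepsilon<1$ and $\eta=\varepsilon/19$, and take $k,M,\delta$ from Lemma 2.2. We may assume $\delta\le\varepsilon/2$. Implied constants depend only on $X$ and $\varepsilon$.

**Step 1.** Show that, given $c\in C$, $O(g_k(L))$ evaluations produce either an $\varepsilon$-fixed point or $\eta$-independent points $c_0,\dots,c_{k+1}\in C$ with $\|c_i-p\|\le\|c-p\|$ for all $p\in F(T)$.

We maintain a $4\eta$-separated set $P\subset C$ and $\eta$-independent points $c_0,\dots,c_i\in P$. Every point of $P$ will lie within $\eta$ of $V=\operatorname{aff}\{c_0,\dots,c_i\}$ and in each ball $\mathbb B(p,\|c-p\|)$, $p\in F(T)$. Initially $P=\{c\}$ and $c_0=c$.

While $i\le k$, choose for each $a\in P$ a point $a'\in V$ with $\|a-a'\|\le\eta$. These points are $2\eta$-separated in $V\cap\mathbb B(c,2)$, so $|P|\le(1+2/\eta)^k$. For $y\in X$, define

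$$t_a(y)=\big(\operatorname{dist}(y,P)+\eta-\|y-a\|\big)_+,\qquad s(y)=\frac{\sum_at_a(y)a}{\sum_at_a(y)},\qquad s'(y)=\frac{\sum_at_a(y)a'}{\sum_at_a(y)}.$$

The denominator is at least $\eta$, so $s$ and $s'$ are $O(1)$-Lipschitz. Also

$$\|s(y)-y\|\le\operatorname{dist}(y,P)+\eta,\qquad \|s(y)-s'(y)\|\le\eta.\tag{3.1}$$

The mapping $f=s'\circ T\circ s$ is $O(L)$-Lipschitz and sends $V$ into $V\cap\mathbb B(c,2)$. In the coordinates of an Auerbach basis with origin $c$, the norm lies between the $\ell_\infty$ and $\ell_1$ norms, and $f$ maps $[-2,2]^i$ into itself. By Theorem 1.2, $O(g_k(L))$ evaluations give $y\in V$ with $\|f(y)-y\|\le\eta$. For $i=0$, simply take $y=c$.

Evaluate $T$ at $x=s(y)$. If $\operatorname{dist}(Tx,P)<4\eta$, then (3.1) gives successively

$$\|y-Tx\|\le7\eta,\qquad \operatorname{dist}(y,P)\le11\eta,\qquad \|x-y\|\le12\eta.$$

Hence $\|x-Tx\|\le\varepsilon$.

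Otherwise add $Tx$ to $P$, and append it to the list of $c_i$ if $\operatorname{dist}(Tx,V)\ge\eta$. Since $x$ lies in the convex hull of the old set $P$, we have $\|Tx-p\|\le\|x-p\|\le\|c-p\|$. All the required properties are preserved. By the bound on $|P|$, after $O(1)$ repetitions we either succeed or reach $i=k+1$.

**Step 2.** Show that (ii) holds.

Fix $p\in F(T)$. We maintain a finite list of balls of a common radius $r$, centered in $C$, one of which contains $p$. Start with one ball of radius one.

While $r>\varepsilon/2$, apply Step 1 to the center of each ball. Unless an $\varepsilon$-fixed point is found, replace that ball by the $M$ balls of radius $r-\delta$ covering $C\cap\bigcap_i\mathbb B(c_i,r)$. If the old ball contained $p$, so does one of the new balls.

After at most $\lceil1/\delta\rceil$ stages, $r\le\varepsilon/2$. Evaluate $T$ at all remaining centers. The center $c$ of a ball containing $p$ satisfies $\|c-Tc\|\le2\|c-p\|\le\varepsilon$. The total number of balls is bounded independently of $L$ and $C$, which proves (ii).

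**Step 3.** Show that a method for quasi-nonexpansive mappings yields one for arbitrary Lipschitz mappings into a set of centers.

Let $(E,K)$ be a model. Suppose that $R_X(L,\varepsilon)\le n$ and

$$L\ge1+4\theta(\Lambda+1),\qquad 0<\theta\le1,\qquad 0<\eta\le1/6.$$

Take the data of Lemma 2.4. Let $Z$ be a polytope of $(B_0,\sigma)$-centers, and put $Z'=(x^*+Z)/2$. We construct a randomized procedure that, for every $\Lambda$-Lipschitz $H:E\to Z'$, makes $n$ evaluations and with probability at least $1/2$ hits a point with

$$\|x-Hx\|\le20\varepsilon/\theta+\eta.\tag{3.2}$$

The space $E_1=\operatorname{span}(E_0\cup Z)$ is finite dimensional. Identify it with a subspace of $X$ whose norm $|\cdot|$ satisfies $\|x\|\le|x|\le\gamma\|x\|$, where $1<\gamma\le2$ and $\kappa'=\gamma\kappa<1$. The set $C=K^*\cap E_1$ is compact and convex, with $|\cdot|$-diameter at most $20$. It does not depend on $(w,p)$ or $H$. By rescaling, it admits a randomized method that finds $20\varepsilon$-fixed points with $n$ evaluations.

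By Lemma 2.4, $G=H+w$ maps $C$ into itself and is $2(\Lambda+1)$-Lipschitz for $|\cdot|$. Define

$$Sx=p+\min\Big\{1,\frac{\kappa'|x-p|}{|Gx-p|}\Big\}(Gx-p),\qquad T=(1-\theta)I+\theta S,$$

with $Sx=p$ if $Gx=p$. Radial retraction onto a ball is $2$-Lipschitz in the point and $1$-Lipschitz in the radius. Hence $S$ is $(4\Lambda+5)$-Lipschitz, and $T:C\to C$ is $L$-Lipschitz. Moreover,

$$|Tx-p|\le(1-\theta+\theta\kappa')|x-p|.$$

So $F(T)=\{p\}$ and $T$ is quasi-nonexpansive.

Our procedure samples $(w,p)$ and runs the method with the answers $(1-\theta)x+\theta Gx$. Each answer uses one value of $H$ and one of $w$. Fix $H$ and the random choices of the method. By (2.3), with probability at least $5/6$ we have $Sx_l=Gx_l$ for all $l$, and the run coincides with the run on $T$. The latter succeeds with probability at least $2/3$ for each $(w,p)$. Thus, with probability at least $1/2$, some $x_l$ satisfies $\theta\|x_l-Gx_l\|\le20\varepsilon$. This implies (3.2).

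**Step 4.** Show that the conclusion of (i) holds whenever a wide model exists.

In a wide model, $Z'$ can be chosen to contain arbitrarily many $\beta/2$-separated points, and its diameter is at most two. Lemma 2.5, applied after halving the norm, gives constants $\Lambda,\varepsilon_*$ independent of $n$. Put

$$\theta=\min\Big\{1,\frac{L-1}{4(\Lambda+1)}\Big\},\qquad \eta=\min\Big\{\frac16,\frac{\varepsilon_*}2\Big\}.$$

Suppose that $\varepsilon\le\theta\varepsilon_*/40$ and $R_X(L,\varepsilon)\le n$. Then Step 3 finds an $\varepsilon_*$-fixed point of every $\Lambda$-Lipschitz $H:E\to Z'$ with probability at least $1/2$. Averaging over the random mapping of Lemma 2.5 gives a contradiction.

A noncompact center contains an infinite separated set, so both alternatives of Lemma 2.3 then provide a wide model. This proves (i).

**Step 5.** Show that (iii) holds.

Apply Lemma 2.3 to a center of dimension at least $k$. If the model is wide, Step 4 suffices. Otherwise $K$ contains a fixed $k$-dimensional parallelepiped $Z$ whose points have distance one from every $p_j$.

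Let $\Phi:[0,1]^k\to Z'$ be an affine bijection. Extend the coordinates of $\Phi^{-1}$ by the Hahn–Banach theorem and truncate them to $[0,1]$. This gives $\Psi:E\to[0,1]^k$ with $\Psi\Phi=I$. Since $Z'$ is a translate of $Z/2$, both mappings have Lipschitz constant at most some $c_1$ independent of $n$.

Choose $\varepsilon_0\le1/6$ with $21c_1\varepsilon_0\le\varepsilon_k$. Let $L>5$, and suppose that $n=R_X(L,\varepsilon_0)$ is finite. Use Step 3 with $\theta=1$, $\eta=\varepsilon_0$ and $\Lambda=(L-5)/4$. For any $\Lambda/c_1^2$-Lipschitz self-mapping $f$ of the cube, take $H=\Phi f\Psi$. A point satisfying (3.2) gives

$$\|f(\Psi x)-\Psi x\|_\infty=\|\Psi Hx-\Psi x\|_\infty\le\varepsilon_k.$$

Two independent runs succeed with probability at least $3/4$. By Theorem 1.2, $2n$ is at least a constant multiple of $g_k(L)$ for large $L$. Decreasing $\varepsilon$ can only increase $R_X$, so (iii) follows.

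Finite-dimensional centers are compact, so the last assertion follows from (ii) and (iii). □

## 4. Applications

If $X$ is uniformly convex, so is $\widetilde X$, and $d(X)=0$. On the other hand, the unit ball of $c_0$ is the asymptotic center, relative to itself, of the unit vectors. The same is true of $\{x\in L^1[0,1]:|x|\le1\}$ and the Rademacher functions. Both spaces therefore fall under Theorem 3.1(i). We now show that every case occurs in the setting of Theorem 1.1.

**Theorem 4.1.** *For every $\zeta>0$, each of the following holds for some strictly convex space $X$ at Banach–Mazur distance less than $1+\zeta$ from $\ell_2$.*

(a) *For a prescribed integer $d\ge0$ and every sufficiently small fixed $\varepsilon$, both $Q_X(L,\varepsilon)$ and $R_X(L,\varepsilon)$ have exact order $g_d(L)$ as $L\to\infty$.*

(b) *Both quantities are polynomially bounded in $L$ for each $\varepsilon$, but no single degree works for all $\varepsilon$.*

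(c) *Both are infinite for every $L>1$ and all sufficiently small $\varepsilon$, depending on $L$.*

*Proof.* Write $|\cdot|$ for the Euclidean norm. Fix $0<\gamma\le1/20$, a nonempty closed convex symmetric set $Z\subset\{t\in\ell_2:|t|\le\gamma\}$, and a dense sequence $\{\xi_i\}$ in the unit sphere of $\ell_2$. On $\ell_2\oplus\ell_2$, put

$$m(u,t)=|u|^2+\operatorname{dist}(t,Z)^2+\gamma\sum_{i\ge1}2^{-i}\Big(\langle u,\xi_i\rangle^2+|t|^2-\frac12\Big)_+.$$

This function is even, convex, and Lipschitz on bounded sets. For $|x|\le2$ it satisfies $\big|m(x)-|x|^2\big|\le4\gamma$. Hence $\{m\le1\}$ lies between the Euclidean balls of radii $\sqrt{1-4\gamma}$ and $\sqrt{1+4\gamma}$. Let $X$ have this set as its unit ball, with $\gamma$ small enough for the required distance.

Suppose that the unit sphere contains a nontrivial segment. Every convex summand of $m$ is affine on it, so $u$ is constant and $t$ varies. At the midpoint, $|u|^2+|t|^2>1/2$, and therefore $\langle u,\xi_i\rangle^2+|t|^2>1/2$ for some $i$. The $i$th summand is then strictly convex along the segment near its midpoint, a contradiction. Thus $X$ is strictly convex.

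Let $q_j=(e_j,0)$, where $\{e_j\}$ is the usual basis. Dominated convergence gives $m(q_j-x)\to1+m(x)$. Pass to a subsequence along which all distances to points of $X$ converge. Then $\tau(x)\ge1$, with equality exactly when $m(x)=0$. Hence $Z_0=\{0\}\times Z$ is an asymptotic center relative to the ball of radius two in $X$. Taking $Z$ to be the Euclidean ball of radius $\gamma$ proves (c), by Theorem 3.1(i).

Now let $Z$ be compact. Apply the parallelogram law to the vectors $(u,t-P_Zt)$, where $P_Z$ is the Euclidean metric projection. For $\|x\|,\|y\|\le1$, this gives

$$m\Big(\frac{x+y}2\Big)\le1-\frac14\operatorname{dist}(x-y,2Z_0)^2$$

with Euclidean distance. Since $m$ is Lipschitz on the unit ball and equals one on its boundary, there is $c>0$ such that

$$\Big\|\frac{x+y}2\Big\|\le1-c\operatorname{dist}(x-y,2Z_0)^2,\tag{4.1}$$

now with distance in $X$. By compactness of $Z_0$, the same inequality holds in $\widetilde X$.

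Let $a,b$ be distinct points of a center in $\widetilde X$, with defining sequence $\{q_j\}$ and radius $r>0$. Apply (4.1) to $q_j-a$ and $q_j-b$, divided by the larger of their norms. The norms of the midpoints tend to one, so $b-a\in2rZ_0$. Thus every center is compact, and $d(X)=\dim Z$.

Theorem 3.1 now gives (a) when $\dim Z=d$, and (b) when $Z$ is compact and infinite dimensional. □

**Remark 4.2.** If $T_1=T$ and $T_2=\dots=T_N=I$, then $W=I+\beta_1\cdots\beta_N(T-I)$. So the lower bounds, with $\varepsilon$ rescaled, apply to the $W$-mappings of [6] for every $N$ and every fixed choice of positive weights. Theorem 1.1 is valid in all the spaces of Theorem 4.1. Except in case (a) with $d=0$, however, no method in these spaces retains, for small $\varepsilon$, the independence of $L$ that the Hilbert space algorithm of [6] enjoys.

**Remark 4.3.** The range of parameters in Theorem 3.1(i) is optimal up to the constant $c$. If $1-1/L<t<\varepsilon<1$, then $(1-t)T+tx_0$ is a contraction whose fixed point is a $t$-fixed point of $T$, as in [3]. Picard iteration therefore gives $Q_X(L,\varepsilon)<\infty$ in every Banach space whenever $L\ge1$ and $\varepsilon>1-1/L$.

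## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[2] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[3] K. Goebel, "On the minimal displacement of points under Lipschitzian mappings," *Pacific Journal of Mathematics*, vol. 45, pp. 151–163, 1973.

[4] J. Diakonikolas, "Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion," preprint, 2025.

[5] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proceedings of the American Mathematical Society*, vol. 93, pp. 633–639, 1985.

[6] P. Cholamjiak and S. Suantai, "A new hybrid algorithm for variational inclusions, generalized equilibrium problems, and a finite family of quasi-nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2009, Article ID 350979, 2009.

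[7] S. Atsushiba and W. Takahashi, "Strong convergence theorems for a finite family of nonexpansive mappings and applications," *Indian Journal of Mathematics*, vol. 41, pp. 435–453, 1999.

[8] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[9] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," arXiv:1211.1639, 2012.

[10] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, pp. 379–416, 1989.

[11] X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point," *Journal of the ACM*, vol. 55, no. 3, article 13, 2008.

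[12] X. Chen and S.-H. Teng, "Paths beyond local search: a tight bound for randomized fixed-point computation," in *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, pp. 124–134, 2007.

[13] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," *Journal of the ACM*, vol. 72, no. 4, article 25, 2025.

[14] S. Haslebacher, J. Lill, P. Schnider, and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," arXiv:2503.16089, 2025.

[15] J. Diakonikolas, C. Guzmán, and D. Martínez-Rubio, "Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps," arXiv:2612.31196, 2026.

[16] M. Edelstein, "The construction of an asymptotic center with a fixed-point property," *Bulletin of the American Mathematical Society*, vol. 78, pp. 206–208, 1972.

[17] W. A. Kirk and S. Massa, "Remarks on asymptotic and Chebyshev centers," *Houston Journal of Mathematics*, vol. 16, pp. 357–364, 1990.

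[18] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Mathematica*, vol. 58, pp. 45–90, 1976.

[19] M. S. Brodskii and D. P. Milman, "On the center of a convex set," *Doklady Akademii Nauk SSSR*, vol. 59, pp. 837–840, 1948.

[20] A. Brunel and L. Sucheston, "On $B$-convex Banach spaces," *Mathematical Systems Theory*, vol. 7, pp. 294–299, 1974.

[21] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
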